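# The Largest Sampling Period of Quantized Primal-Dual Algorithms for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantized distributed primal-dual (QDPD) algorithm, agents follow their own gradients continuously and exchange messages once every $T$ seconds. This paper asks whether convex costs can ever force the agents to communicate more often than zero costs do. Let $a\le 2$ be the damping gain and $\sigma_N$ the largest Laplacian eigenvalue. With zero costs, convergence holds exactly when $T\sigma_N<a$, and this condition suffices for all convex quadratic costs. For general convex costs the answer depends on $a$. If $a\le(\sqrt5-1)/2$, we prove that $T\sigma_N<a$ is necessary and sufficient for convergence with all smooth convex costs. If $1\le a\le2$, which includes the standard gain $a=1$, we construct smooth strongly convex costs that produce a periodic orbit below this threshold. For the standard gain, $T\sigma_N\le4/5$ is always sufficient. Under metric subregularity, both sufficient conditions give linear convergence with finitely many bits per message.

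## I. Introduction

In network optimization, agents minimize the sum of their private costs by communicating over a graph. A basic method is the primal-dual gradient flow [1], [2]. It converges for convex costs, and it converges linearly under metric subregularity [3]. On a digital network its messages must be sampled and quantized. For discrete-time methods, quantizers with shrinking ranges are known to preserve linear convergence [4], [5]. Chen, Liang, Li and Cheng [6] combined such a quantizer with the flow to obtain the QDPD algorithm.

The QDPD algorithm is not an Euler discretization, because only the messages are held between samples. There is thus no evident reason for the curvature of the costs to limit the sampling period. Nevertheless, the available bounds depend on it. The bound of Kia, Cortés and Martínez [7, Theorem 10] for a closely related flow involves strong convexity and smoothness constants. The passivity-based bound of [8] for resource allocation involves smoothness constants. The bound of [6] involves smoothness and subregularity constants. All three are only sufficient conditions.

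We therefore ask whether the zero cost is the worst case for sampling. This is a sampled-data relative of the Kalman conjecture, which asks whether linear feedback laws are the worst among nonlinear ones. Our contributions are the following.

- For damping $a\le(\sqrt5-1)/2$ the answer is yes. On every connected graph and in every dimension, the algorithm converges for all smooth convex costs if and only if $T\sigma_N<a$. To our knowledge, this is the first exact sampling threshold for this flow with nonquadratic costs.
- For $1\le a\le2$, and in particular for the gain $a=1$ of [3], [6], the answer is no. Smooth strongly convex costs can cycle at a period for which all convex quadratic costs converge.
- For $a=1$ the loss is at most 20 percent: every $T\le0.8/\sigma_N$ is admissible. The encoder of [6] gives linear convergence throughout our sufficient ranges, for any value of the subregularity constant.

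The convergence proof uses multipliers of Popov and O'Shea–Zames–Falb type [9], [10], the homotopy idea of [11], and a variant of Boas' interpolation formula [12]. Periodic counterexamples for discrete-time systems were built in [13], [14], and mixtures of rotating components appear in [15], [16]. Those constructions prescribe gradients at discrete points. Here one convex function must generate the entire motion between samples.

Section II states the problem. Section III treats quadratic costs, proves convergence and constructs the cycles. Section IV gives an example and Section V concludes. Two technical propositions are proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $d(z,Z)$ is the distance from $z$ to a set $Z$. The imaginary unit is $\mathrm i$, and $\mathbb C$ is identified with $\mathbb R^2$ in inner products. A function is *smooth* if its gradient is globally Lipschitz. The letter $C$ denotes constants that may change from line to line.

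## II. Problem Formulation

A connected undirected graph has $N\ge2$ agents and Laplacian $L_{\mathcal G}$, with eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. The agents solve
$$\min_{y\in\mathbb R^n}\ \sum_{i=1}^N f_i(y).\tag{1}$$

**Assumption 1.** Every $f_i$ is convex and smooth, and (1) has a solution.

Agent $i$ holds $x^i,\lambda^i\in\mathbb R^n$. Stack these into $x,\lambda\in\mathbb R^{Nn}$, and put $z=[x;\lambda]$, $f(x)=\sum_if_i(x^i)$ and $\mathbf L=L_{\mathcal G}\otimes I_n$. For a damping gain $a>0$, the augmented Lagrangian $f(x)+\lambda^T\mathbf Lx+\frac a2x^T\mathbf Lx$ has the saddle map
$$\mathbf F(z)=\begin{bmatrix}\nabla f(x)+a\mathbf Lx+\mathbf L\lambda\\-\mathbf Lx\end{bmatrix}.$$
The set $Z^*=\mathbf F^{-1}(0)$ is nonempty. At each of its points, all $x^i$ equal one solution of (1). The next two assumptions are used only for the quantized result.

**Assumption 2.** For some $\kappa>0$, $d(z,Z^*)\le\kappa\|\mathbf F(z)\|$ on an open set containing $Z^*$.

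**Assumption 3.** A number $M$ is known such that $\|z(0)\|+\|z^*\|\le M$ for a fixed $z^*\in Z^*$.

**Remark 1.** Assumption 2 is the metric subregularity used in [3], [6]. By compactness, the same inequality holds on each bounded set, possibly with a larger $\kappa$.

## III. Main Result

Subsection III-A recalls the algorithm and settles the quadratic case. Subsection III-B proves convergence for general convex costs. Subsection III-C shows that the quadratic threshold fails for $a\ge1$.

### A. The QDPD Algorithm

**1. Communication.** Let $z_k=z(kT)$, $l(k)=l_0\rho^k$ with $0<\rho<1$, and $q_{-1}=0$. Let $L$ be an even integer. The decoded message is
$$q_k=[q^x_k;q_k^\lambda]=q_{k-1}+l(k)\,Q_L\Big(\frac{z_k-q_{k-1}}{l(k)}\Big),\tag{2}$$
where $Q_L$ rounds each coordinate to a nearest integer in $[-L/2,L/2]$. Each agent sends $2n\lceil\log_2(L+1)\rceil$ bits per sample.

**2. State update.** For $kT\le t<(k+1)T$,
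$$\dot x=-\nabla f(x(t))-a\mathbf Lq^x_k-\mathbf Lq^\lambda_k,\qquad\dot\lambda=\mathbf Lq^x_k.\tag{3}$$
The case $a=1$ is the algorithm of [6, Eq. (12)].

We call $T$ *admissible* for given costs if every solution of (3) with exact samples, $q_k=z_k$, converges to a point of $Z^*$. Put $h=T\sigma_N$ and $H=T\mathbf L$.

The following normalization is used in the proofs. Measure time in units of $T$, which replaces $f$ by $Tf$. With exact samples, (3) becomes
$$\dot x=-\nabla f(x)-w_k\ \text{ on }(k,k+1),\qquad w_k=H(ax_k+\lambda_k),\qquad\lambda_{k+1}=\lambda_k+Hx_k.\tag{4}$$
In convergence proofs we also move a point of $Z^*$ to the origin and subtract the tangent plane of $f$ there. This preserves (4) and gives $f\ge0=f(0)$. The component of $\lambda$ in $\ker H$ is constant and has no effect, so we may take $\lambda_k\in\operatorname{range}H$.

**Lemma 1.** *Let $0<a\le2$. If $h<a$, then $T$ is admissible for all quadratic costs satisfying Assumption 1. If $h\ge a$, then $T$ is not admissible for zero costs.*

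*Proof.* Let $f=\frac12x^TAx$ with $A\succeq0$. Put $W=\frac A2\coth\frac A2\succeq I$, with $W=I$ on $\ker A$. Integrating (4) gives
$$W(x_{k+1}-x_k)+\tfrac12A(x_{k+1}+x_k)=-w_k.$$
Consider an eigenvector $(x,\lambda)$ of the one-step map with eigenvalue $\zeta\ne1$. Then $\lambda=Hx/(\zeta-1)$, and we may take $\|x\|=1$. Hence
$$\chi(\zeta):=(\zeta-1)^2\bar W+\tfrac12(\zeta^2-1)\bar A+(\zeta-1)p+q=0,$$
where $\bar W,\bar A,p,q$ are the Rayleigh quotients of $W,A,aH,H^2$ at $x$.

Suppose $h<a$. If $Hx\ne0$, then $0<q<p$ and $2p-q<a^2\le4\bar W$. So $\chi(\pm1)>0$ and the product of the roots is below $1$, which gives $|\zeta|<1$. If $Hx=0$, then $\zeta=(2\bar W-\bar A)/(2\bar W+\bar A)\in(-1,1)$.

A fixed vector satisfies $Hx=Ax=0$ and $\lambda=0$. A Jordan chain above it would give $Wx\in\operatorname{range}A+\operatorname{range}H$, hence $x^TWx=0$ and $x=0$. Thus the eigenvalue $1$, if present, is semisimple, and all solutions converge.

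For zero costs, the top Laplacian mode evolves by $\left[\begin{smallmatrix}1-ah&-h\\h&1\end{smallmatrix}\right]$. This matrix does not have the eigenvalue $1$, and its determinant $1-ah+h^2$ is at least $1$ when $h\ge a$. ∎

### B. Convergence Analysis

The first step is to eliminate the unknown motion between samples. For $\beta>0$ let
$$r(\beta)=\tfrac12+\beta-\frac1{\ln(1+1/\beta)}.$$

**Lemma 2.** *Let $f$ be smooth and convex, and let $\dot x=-\nabla f(x)-w$ on $[0,1]$ with $w$ constant. Put $x_0=x(0)$, $x_1=x(1)$ and $\Delta=x_1-x_0$. For all $y^0,y^1$ and $\beta>0$,*
$$(1+\beta)f(x_1)-\beta f(x_0)-\frac{f(y^0)+f(y^1)}2\le-\Big\langle\Delta+w,\;x_1+\beta\Delta-\frac{y^0+y^1}2\Big\rangle+\frac{r(\beta)}4\|2\Delta-y^1+y^0\|^2.\tag{5}$$

*Proof.* Let $g=\nabla f(x(t))$ and $y(t)=(1-t)y^0+ty^1$. Convexity gives
$$\frac d{dt}\big[(t+\beta)f(x)\big]-(1-t)f(y^0)-tf(y^1)\le\langle g,\;x+(t+\beta)\dot x-y\rangle .$$
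The left side integrates to the left side of (5). Write $g=G+\gamma$, where $G=\int_0^1g=-\Delta-w$. The term with $G$ integrates to the inner product in (5).

For the remaining term, note that $\dot x=\Delta-\gamma$ and $x=x_0+t\Delta-\int_0^t\gamma$. Also $\int_0^1\gamma=0$, and hence $\int_0^1\langle\gamma,\int_0^t\gamma\rangle\,dt=0$. With $v=2\Delta-y^1+y^0$ and any real $t_0$, the remaining term is therefore
$$\int_0^1\big[(t-t_0)\langle\gamma,v\rangle-(t+\beta)\|\gamma\|^2\big]dt\le\frac{\|v\|^2}4\int_0^1\frac{(t-t_0)^2}{t+\beta}\,dt .$$
The last integral equals $r(\beta)$ when $t_0+\beta=1/\ln(1+1/\beta)$. ∎

Let $a_0=2\sin(\pi/10)=(\sqrt5-1)/2$.

**Theorem 1.** *Suppose that either*
$$a\le a_0\ \text{ and }\ T\sigma_N<a,\qquad\text{or}\qquad a\le1\ \text{ and }\ T\sigma_N\le\tfrac45a.$$

*i) Under Assumption 1, $T$ is admissible.*

*ii) Under Assumptions 1–3, there are $l_0$, $\rho$ and $L$, independent of the initial state, such that the quantizer (2) never saturates and $z(t)$ converges to a point of $Z^*$ at rate $O(\rho^{t/T})$.*

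*Proof.* We apply (5) with $y^0,y^1$ chosen as weighted sums of past and future samples. A *multiplier* consists of numbers $\beta>0$ and $r\ge r(\beta)$, and two nonnegative sequences $(\theta^0_j)_{j\in\mathbb Z}$, $(\theta^1_j)_{j\in\mathbb Z}$ with a common sum $E<1$. For $0<\omega\le\pi$ define
$$u=2\sin\tfrac\omega2,\qquad c=\cos\tfrac\omega2,\qquad Y_\iota=\sum_j\theta_j^\iota e^{\mathrm i(j-1/2)\omega}\quad(\iota=0,1).$$
Define real functions $\mathcal A,\mathcal B$ by $\mathcal A+\mathrm i\mathcal B=c+\mathrm i(\frac12+\beta)u-\frac12(Y_0+Y_1)$, and let
$$\Phi(\omega;p,q)=(p-q)c\,\mathcal A+\Big(u-\frac qu-\frac{(p-q)u}2\Big)\mathcal B-\frac r4\,|2\mathrm iu-Y_1+Y_0|^2.\tag{6}$$
We seek a multiplier such that
$$\Phi(\cdot\,;0,0)\ge0,\qquad\inf_{0<\omega\le\pi}\Phi(\omega;as,s^2)>0\quad\text{for each }s\in(0,h].\tag{7}$$
Proposition 1 in the Appendix then provides $C_0\ge1$ such that, with exact samples,
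$$\sup_{k\ge0}\|z_k-z^*\|^2+\sum_{k\ge0}\|\mathbf F(z_k)\|^2\le C_0^2\|z_0-z^*\|^2\quad\text{for all }z_0\text{ and all }z^*\in Z^*.\tag{8}$$

Since $\Phi$ is affine in $(p,q)$, it is enough to examine three points. If $a\le\bar a$ and $0<s\le\vartheta a$, then $(as,s^2)$ lies in the triangle with vertices
$$V_0=(0,0),\qquad V_1=(\vartheta\bar a^2/2,\,0),\qquad V_2=(\vartheta\bar a^2,\,\vartheta^2\bar a^2).$$
Indeed, its weights at $V_1$ and $V_2$ are $2s(\vartheta a-s)/(\vartheta\bar a)^2$ and $s^2/(\vartheta\bar a)^2$, and their sum is at most $1$.

**Step 1: the case $a\le a_0$, $h<a$.** Take $\bar a=a_0$, $\vartheta=1$, $\beta=1/30$ and $r=1/4$. Then $r\ge r(\beta)$, because $\ln31<7/2$.

Let $\varphi(\omega)=2\sin(\omega/2)$ on $[-\pi/5,\pi/5]$. Extend it to $\mathbb R$ as an odd function that is symmetric about $\pi/5$. Then $|\varphi|\le a_0$, and $\varphi$ is 1-Lipschitz with period $4\pi/5$. Direct integration gives its Fourier series:
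$$\varphi(\omega)=\sum_{j\ge0}(-1)^jb_j\sin(s_j\omega),\qquad s_j=5j+\tfrac52,\qquad b_j=\frac{10\cos(\pi/10)}{\pi(s_j^2-1/4)}>0.$$
Evaluating at $\pi/5$ shows that $\sum_jb_j=a_0$. Put $\psi(\omega)=\sum_jb_j\cos(s_j\omega)$ and
$$Y_0=\frac{23\psi-7\mathrm i\varphi}{15},\qquad Y_1=\frac{23(\psi+\mathrm i\varphi)}{15}.$$
Both are nonnegative combinations of the functions $e^{\pm\mathrm is_j\omega}$, and the $s_j$ are half-integers. Their common mass satisfies
$$E=23a_0/15<0.948<c_0:=\cos(\pi/10).$$
So they define a multiplier. With $\delta=u-\varphi$, we have $\mathcal A\ge c-E$ and
$$\Phi=(p-q)c\,\mathcal A+\delta\Big[\frac8{15}\Big(u-\frac qu-\frac{(p-q)u}2\Big)-\frac\delta4\Big].\tag{9}$$

For $\omega\le\pi/5$ we have $\delta=0$. Thus $\Phi=0$ at $V_0$ and $V_2$, and $\Phi\ge\frac12a_0^2c_0(c_0-E)>0$ at $V_1$.

For $\omega\ge\pi/5$ we claim that
$$0\le u-a_0\le\delta\le\min\Big\{\frac{3u}2,\ \frac{2(u^2-a_0^2)}u\Big\}.\tag{10}$$
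The lower bounds are clear. If $u\ge2a_0$, the upper bounds follow from $\delta\le u+a_0$. If $u\le2a_0$, then $du/d\omega>1/2$ on $[\pi/5,\omega]$. Hence $\delta\le(u-a_0)+(\omega-\pi/5)\le3(u-a_0)$, which again gives both upper bounds.

By (9) and (10), $\Phi\ge0$ at $V_0$ and $V_2$. At $V_1$ we have $p<1/5$, so the bracket in (9) is at least $(0.48-0.375)u\ge u/10$. Moreover,
$$c(c_0-c)\le\tfrac12(c_0^2-c^2)=\tfrac18(u^2-a_0^2)\le\tfrac14u(u-a_0).$$
Therefore $\Phi\ge pc(c_0-E)+u(u-a_0)/20$ at $V_1$. This is continuous and positive on $[\pi/5,\pi]$. The weight at $V_1$ is positive for $0<s<a$, so (7) holds.

**Step 2: the case $a\le1$, $h\le4a/5$.** Take $\bar a=1$, $\vartheta=4/5$ and $\beta=r=4/25$. Then $r\ge r(\beta)$, because $\ln7.25<2$. Let $Y_0=\frac25e^{\mathrm i\omega/2}$ and $Y_1=\frac25e^{5\mathrm i\omega/2}$. With $v=u^2\in[0,4]$,
$$\mathcal A=\frac{c(3+3v-v^2)}5,\qquad\mathcal B=\frac{u(3+25v-5v^2)}{50},\qquad\frac{|2\mathrm iu-Y_1+Y_0|^2}4=\frac{v(9+24v-5v^2)}{25}.$$
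The values of $1250\,\Phi$ at $V_0,V_1,V_2$ are, respectively,
$$3v+433v^2-85v^3,\qquad300+213v+133v^2-35v^3,\qquad72-313v+393v^2-65v^3.$$
Since $v^3\le4v^2\le16v$, the first is nonnegative and the second is positive.

For $v\le0.7$, the third is at least $72-313v+347v^2$, which has negative discriminant. For $v\ge0.7$, write it as $72+vQ(v)$. The quadratic $Q$ is concave, with $Q(0.7)>-70$, $Q(1)=15$ and $Q(4)=219$. So the third polynomial is positive on $[0,4]$. The weight at $V_2$ is positive, and (7) holds.

**Step 3: proof of i).** By (8), the samples are bounded and $\mathbf F(z_k)\to0$. They therefore have a cluster point $z^\infty\in Z^*$. Applying (8) from samples arbitrarily close to $z^\infty$ gives $z_k\to z^\infty$. The speed of a convex gradient flow is nonincreasing, so $\|z(t)-z_k\|\le T\|\mathbf F(z_k)\|$ between samples. Hence $z(t)\to z^\infty$.

**Step 4: proof of ii).** Let $S$ be the one-step map with exact samples, and write $d(z)=d(z,Z^*)$. Let $B$ be the closed ball of radius $(2C_0+5)M$ about the point $z^*$ of Assumption 3. By (8), orbits starting in $B$ remain in a bounded set, on which $d\le\kappa'\|\mathbf F\|$ for some $\kappa'$. For $z\in B$,
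$$K\,d(S^Kz)^2\le C_0^2\sum_{j<K}d(S^jz)^2\le C_0^4\kappa'^2d(z)^2.$$
Fix $K$ such that $d(S^Kz)\le d(z)/4$ on $B$, and put $\rho=2^{-1/K}$.

First run (2) with $L=\infty$, so that $\|q_k-z_k\|_\infty\le l(k)/2$. Gronwall's inequality gives $\|z_{k+j}-S^jz_k\|\le C_Kl(k)$ for $0\le j\le K$. Choose $l_0=M/(4C_K)$. Induction on $b=0,1,\dots$ yields
$$z_{bK}\in B,\qquad d(z_{bK})\le2^{-b}M,\qquad\|z_{bK+j}-z_{bK}\|\le(C_0+2)2^{-b}M\quad(0\le j\le K).$$
Indeed, $d(z_{(b+1)K})\le\frac14d(z_{bK})+2^{-b}M/4$, and $\|S^jz-z\|\le(C_0+1)d(z)$ by (8). The displacements sum to at most $2(C_0+2)M$, so the samples stay in $B$.

Thus $z_k$ converges to a point of $Z^*$ at rate $O(\rho^k)$, and Gronwall's inequality extends this to $z(t)$. The same bounds give $\|z_k-q_{k-1}\|_\infty\le Cl(k)$, with $C$ independent of $k$ and of the initial state. Any even $L\ge2C+2$ therefore produces the same trajectory without saturation. ∎

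Lemma 1 and Theorem 1 together give the exact threshold.

**Corollary 1.** *Let $a\le(\sqrt5-1)/2$, and fix any connected graph and any dimension. Then $T$ is admissible for all costs satisfying Assumption 1 if and only if $T<a/\sigma_N$.*

**Remark 2.** The parameter choice in the arXiv version of [6] requires $\kappa^2(3\eta+4)(m_f+6\sigma_N)<3$, where $\eta,m_f>0$. Perturbing $\lambda^*$ along an eigenvector for $\sigma_2$ shows that $\kappa\ge1/\sigma_2$. That choice therefore needs $\sigma_2^2>8\sigma_N$. Theorem 1 has no such restriction. Its quantizer parameters do depend on the costs, and we have not optimized them.

### C. Cycle Analysis

In Step 1 above, $\Phi$ vanishes at $V_0$ and $V_2$ on the whole band $2\sin(\omega/2)\le a_0$. For $a=1$ the corresponding band would reach $\omega=\pi/3$, where the samples form a hexagon. We now use that hexagon to construct a cycle.

**Theorem 2.** *Let $1\le a\le2$. There are a dimension $n$ and a number $h_a<a$ with the following property. For every connected regular bipartite graph and every $T$ with $h_a<T\sigma_N<a$, there are smooth strongly convex costs on $\mathbb R^n$ for which (3), with exact samples, has a nonconstant periodic solution. For $a>1$ one may take $n=10$.*

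*Proof.* Let $\Pi$ be an orthogonal projection on $\mathbb R^n$, and put $O=I-2\Pi$. Give the agents on one side of the graph the cost $\phi/T$ and a common state $(x,\lambda)\in\mathbb R^{2n}$. Give those on the other side the cost $(\phi\circ O)/T$ and the state $(Ox,O\lambda)$. Since $\sigma_N$ is twice the degree, this pattern is invariant, and (4) reduces to
$$\dot x=-\nabla\phi(x)-w_k,\qquad w_k=h\Pi(ax_k+\lambda_k),\qquad\lambda_{k+1}=\lambda_k+h\Pi x_k.\tag{11}$$

We first take $h=a$. We construct a polygonal path $x(t)$ and a sequence $\lambda_k$, of integer period $P$, that satisfy the last two equations of (11). With $g=-\dot x-w_{\lfloor t\rfloor}$, the path will satisfy
$$\int_0^P\langle g,\dot x\rangle\,dt=0,\qquad D(s,t):=\int_t^s\langle g(\sigma)-g(t),\dot x(\sigma)\rangle\,d\sigma>0.\tag{12}$$
The inequality is required when $t$ is interior to a linear piece and $s$ is a breakpoint other than the two ends of that piece, modulo $P$. The equality makes $D$ periodic in $s$. Proposition 2 in the Appendix will then supply $\phi$.

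**Step 1: frequencies.** We choose multiples $\omega_1,\dots,\omega_J\in(0,\pi/3]$ of $2\pi/P$ and positive weights $\mu_l$ with sum $1$. Put $u_l=2\sin(\omega_l/2)$, $c_l=\cos(\omega_l/2)$ and
$$\xi_j=\sum_l\mu_l\frac{\sin((j-\frac12)\omega_l)}{u_l},\qquad\eta_j=\sum_l\mu_l\frac{\cos((j-\frac12)\omega_l)}{c_l}\qquad(j\in\mathbb Z).$$
We need three properties:

- $u_l<a$ for every $l$.
- The vectors $X(k)=(e^{\mathrm ik\omega_l})_{l\le J}$ are distinct for distinct $k$ modulo $P$.
- Every $(\xi_j,\eta_j)$ is within $10^{-5}$ of the hexagon $\mathcal H=\{|\eta|\le1,\ |2\xi\pm\eta|\le2\}$.

For $a>1$, take $J=1$, $P=6$ and $\omega_1=\pi/3$. The points $(\xi_j,\eta_j)$ are then the vertices of $\mathcal H$.

For $a=1$, let $J\ge2$, let $P>6J$ be a multiple of $6$, and set
$$\omega_l=\frac\pi3-\frac{2\pi l}P,\qquad\mu_l=\frac{1/l}{1+\frac12+\dots+\frac1J}.$$
The first two properties hold, since $\omega_l<\pi/3$ and $\omega_1-\omega_2=2\pi/P$. For the third, write
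$$\sum_l\mu_le^{\mathrm i(j-1/2)\omega_l}=e^{\mathrm i(j-1/2)\pi/3}\sum_l\mu_le^{-\mathrm il\theta},\qquad\theta=(2j-1)\pi/P.$$
The last sum has real part in $[-1,1]$. Its imaginary part is $O(1/\ln J)$ uniformly in $\theta$, by the classical uniform bound on the partial sums of $\sum_l\sin(l\theta)/l$. The set $\mathcal H$ is convex and symmetric about the origin. Hence the third property holds if we take $J$ large, and then $P$ so large that all $(u_l,c_l)$ are close to $(1,\cos\frac\pi6)$.

**Step 2: the path.** Extend $X$ linearly between integers. Put $X'_k=X(k+1)-X(k)$ and $\bar X_k=X(k+\frac12)$. Their $l$-th components are orthogonal and have lengths $u_l$ and $c_l$. Define three step functions of period $1$:

| piece | $(0,\frac1{30})$ | $(\frac1{30},\frac12)$ | $(\frac12,\frac9{10})$ | $(\frac9{10},1)$ |
|---|---|---|---|---|
| $\tau$ | $-1$ | $0$ | $4$ | $44$ |
| $\nu$ | $0$ | $-3$ | $-2$ | $22$ |
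| $\psi$ | $31$ | $-1/29$ | $-1/29$ | $-1/29$ |

Over one period, $\int\tau=\bar\tau:=179/30$, $\int\nu=0$, $\int\psi=1$ and $\int\psi^2=929/29$. For $k<t<k+1$ define $b(t)\in\mathbb C^J$ by
$$b_l(t)=\mu_l\Big(\tau(t)\frac{X'_{k,l}}{u_l^2}+\nu(t)\frac{\bar X_{k,l}}{c_l^2}\Big).$$
Its mean $\bar b_k$ on this interval has components $\bar\tau\mu_lX'_{k,l}/u_l^2$.

We work in $\mathbb C^J\times\mathbb C^J\times\mathbb R^P$, so $n=4J+P$. For large $R$, define $\alpha_l\in(0,1)$ and $U_k\in\mathbb C^J$ by
$$a^2\alpha_l^2=u_l^2+\frac{\bar\tau\mu_l}{R^2},\qquad U_{k,l}=\frac{a^2\alpha_l\sqrt{1-\alpha_l^2}}{u_l^2}\,X'_{k,l}.$$
On the pair formed by the two $l$-th complex coordinates, let $\Pi$ project onto the complex line through $(\alpha_l,\sqrt{1-\alpha_l^2})$. On $\mathbb R^P$ let $\Pi=0$.

Let $\Lambda(t)=d(t,\mathbb Z)$, and let $e_k$ be the standard basis of $\mathbb R^P$, indexed modulo $P$. With constants $K,\delta>0$ to be chosen, define on $[k,k+1]$
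$$x(t)=\Big(RX(t)-\frac1R\int_k^t(b-\bar b_k),\ \ \frac KR\Lambda(t)U_k,\ \ \delta e_k+\delta(e_{k+1}-e_k)\int_k^t\psi\Big).$$
This path is continuous and $P$-periodic. In the $l$-th pair put $\lambda_k=a\Pi x_k/(e^{\mathrm i\omega_l}-1)$, and in $\mathbb R^P$ put $\lambda_k=0$. Then $\lambda_{k+1}=\lambda_k+a\Pi x_k$.

Since $(e^{\mathrm i\omega_l}-1)^2=-u_l^2e^{\mathrm i\omega_l}$, the $l$-th pair of $w_k$ is that of $-(a^2/u_l^2)\Pi(x_{k+1}-x_k)$. Consequently,
$$w_k=-\Big(RX_k'+\frac{\bar b_k}R,\ RU_k,\ 0\Big),\qquad g=\Big(\frac bR,\ \Big(R-\frac{K\dot\Lambda}R\Big)U_k,\ -\delta\psi\,(e_{k+1}-e_k)\Big).$$
The shift $t\mapsto t+1$ acts on $x$ and $g$ by one orthogonal map. Thus
$$\int_k^{k+1}\langle g,\dot x\rangle\,dt=\frac{179}{30}-2\delta^2\,\frac{929}{29}+O(R^{-2})$$
is independent of $k$, and the error term is independent of $\delta$. Choose $\delta$ to make this integral zero. Then the equality in (12) holds. As $R\to\infty$, $\delta^2$ tends to $5191/55740\in(\frac1{11},\frac1{10})$.

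**Step 3: the inequalities.** There are finitely many inequalities in (12). It therefore suffices to show that their limits as $R\to\infty$ are positive. In this step, $\delta$ and $U_k$ denote their limiting values. By symmetry, let $0<t<1$. The second block contributes
$$\tfrac12K\Lambda(s)\,\|U_{\lfloor s\rfloor}-U_0\|^2\tag{13}$$
to the limit of $D(s,t)$. The contributions of the other two blocks do not depend on $K$.

*a) $s\in[0,1]$.* Here (13) vanishes, and the limit is
$$\int_t^s\Big[\tau(\sigma)-\tau(t)+2\delta^2\big(\psi(t)-\psi(\sigma)\big)\psi(\sigma)\Big]d\sigma.\tag{14}$$
On pieces after that of $t$, the integrand is at least $1-\frac1{5\cdot29}(31+\frac1{29})>0$. On earlier pieces it is at most $-1$. So (14) is positive.

*b) $s=j$ is an integer, $j\not\equiv0,1\pmod P$.* For every integer $j'$, the choice of $\delta$ gives
$$D(j,t)=D(j',t)-\langle g(t),x(j)-x(j')\rangle .$$
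Also $\langle b(t),X(j)\rangle=\tau(t)\xi_j+\nu(t)\eta_j$, with $(\xi_0,\eta_0)=(-\frac12,1)$ and $(\xi_1,\eta_1)=(\frac12,1)$. On the first piece use $j'=0$, where $D(0,t)=0$. On the other pieces use $j'=1$, where (14) gives $6$, $4$ and $0$. The four limits are
$$\xi_j+\tfrac12+31\delta^2,\qquad3(1+\eta_j)+\frac{\delta^2}{29},\qquad2(2-2\xi_j+\eta_j)+\frac{\delta^2}{29},\qquad22(2-2\xi_j-\eta_j)+\frac{\delta^2}{29}.$$
As functions of $(\xi_j,\eta_j)$, these are 50-Lipschitz and exceed $1/319$ on $\mathcal H$. They are positive by Step 1.

*c) $s$ is any other breakpoint.* Then $\Lambda(s)\ge1/30$ and $U_{\lfloor s\rfloor}\ne U_0$. For $K$ large, (13) makes the limit positive.

Fix such a $K$, and then fix $R$ large. This proves (12).

**Step 4: lowering the period.** For $h<a$, keep the samples $x_k$ and replace $\lambda_k$ by $(h/a)\lambda_k$. The last equation of (11) still holds. The resulting inputs $\tilde w_k$ tend to $w_k$ as $h\to a$. For all $h$ sufficiently close to $a$, Proposition 2 gives a smooth strongly convex $\phi$ whose flow with input $\tilde w_k$ takes $x_k$ to $x_{k+1}$. This is a nonconstant periodic solution of (11). ∎

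## IV. Example

Consider the ring of twelve agents used in [6]. It is regular and bipartite, with $\sigma_N=4$. Our results give the following conclusions without any computation involving the costs.

| Gain | Period | Conclusion |
|---|---|---|
| $a=0.6$ | $T<0.15$ | admissible for all costs satisfying Assumption 1 |
| $a=0.6$ | $T\ge0.15$ | not admissible for zero costs |
| $a=1$ | $T\le0.2$ | admissible for all costs satisfying Assumption 1 |
| $a=1$ | $T$ slightly below $0.25$ | admissible for convex quadratics, but some strongly convex costs cycle |
| $a=1$ | $T\ge0.25$ | not admissible for zero costs |

The simulation in [6] uses $a=1$, $T=0.05$ and piecewise quadratic costs satisfying Assumption 2. By Theorem 1, a suitably tuned quantizer gives linear convergence for those costs with one quarter as many messages per second.

## V. Conclusion

Whether the zero cost is the worst case for sampling depends on the damping gain. It is the worst case for $a\le(\sqrt5-1)/2$, where the exact threshold is $T=a/\sigma_N$. It is not the worst case for $1\le a\le2$, although no quadratic cost reveals this. For the standard algorithm, the threshold for $T\sigma_N$ that is valid for all graphs, dimensions and costs lies in $[4/5,1)$. We have not determined its exact value, the answer for $(\sqrt5-1)/2<a<1$, or whether cycles exist in low dimension when $a=1$.

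## VI. Appendix

We prove the two propositions used in Theorems 1 and 2.

**Proposition 1.** *Let Assumption 1 hold, let $h<a\le1$, and suppose that a multiplier satisfies (7). Then (8) holds.*

*Proof.* Use the normalization (4), centered at $z^*$. Let $m$ be a Lipschitz constant of $\nabla f$, so that $\|\nabla f\|^2\le2mf$. Put
$$Z=\sup_{k\ge0}\|z_k\|,\qquad\Sigma=\sum_{k\ge0}\big(f(x_k)+\|Hx_k\|^2+\|w_k\|^2\big).$$
It suffices to prove
$$Z^2+\Sigma\le C\|z_0\|^2,\tag{15}$$
with $C$ depending only on $a$, $H$, $m$ and the multiplier. Steps 1–3 prove (15) for square-summable trajectories, and Step 4 removes this restriction.

**Step 1.** Set $x_{-1}=H^\dagger\lambda_0$, $\lambda_{-1}=0$, and $z_k=0$ for $k\le-2$. Then $\lambda_{k+1}=\lambda_k+Hx_k$ for all $k\in\mathbb Z$. For all $k$ define $w_k=H(ax_k+\lambda_k)$, $\Delta_k=x_{k+1}-x_k$ and $y^\iota_k=\sum_j\theta_j^\iota x_{k+j}$. Convexity and $f(0)=0$ give
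$$\sum_kf(y_k^\iota)\le E\sum_kf(x_k)<\infty.$$

Inequality (5) holds for each $k\ge0$. It also holds for $k\le-3$, where the path rests at the origin. For $k=-2,-1$ it holds up to an error $C\|z_0\|Z$. Summing over $k$ gives
$$(1-E)\sum_kf(x_k)+\sum_k\Big[\Big\langle\Delta_k+w_k,\,x_{k+1}+\beta\Delta_k-\frac{y_k^0+y_k^1}2\Big\rangle-\frac r4\|2\Delta_k-y_k^1+y_k^0\|^2\Big]\le C\|z_0\|Z.$$

Consider an eigenspace of $H$ with eigenvalue $s$, and put $p=as$, $q=s^2$. After division by $e^{\mathrm i\omega/2}$, the transfer functions from $x_k$ to $x_{k+1}$, $\Delta_k$, $y_k^\iota$ and $w_k$ are
$$c+\frac{\mathrm iu}2,\qquad\mathrm iu,\qquad Y_\iota,\qquad(p-q)\Big(c-\frac{\mathrm iu}2\Big)-\frac{\mathrm iq}u.$$
By Parseval's identity, this eigenspace contributes $\frac1\pi\int_0^\pi\Phi(\omega;p,q)\|\hat x(\omega)\|^2d\omega$ to the second sum. Here $\hat x$ is the Fourier transform of the corresponding component of $(x_k)$. Hence (7) yields
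$$\sum_k\big(f(x_k)+\|Hx_k\|^2\big)\le C\|z_0\|Z.$$

**Step 2.** The speed $\|\dot x\|$ is nonincreasing between samples. Thus, for $k\ge0$,
$$\|w_k+\nabla f(x_{k+1})\|^2\le\int_k^{k+1}\|\dot x\|^2dt=f(x_k)-f(x_{k+1})-\langle w_k,\Delta_k\rangle .$$
Since $w_k\in\operatorname{range}H$, we have $|\langle w_k,\Delta_k\rangle|\le C\|w_k\|\|H\Delta_k\|$. It follows that
$$\|w_k\|^2\le C\big(f(x_k)+f(x_{k+1})+\|Hx_k\|^2+\|Hx_{k+1}\|^2\big).$$
With Step 1, this gives $\Sigma\le C\|z_0\|Z$.

**Step 3.** On $(k,k+1)$ we have $\|x(t)-x_k\|\le\|\nabla f(x_k)+w_k\|$ and $\langle\nabla f(x),x\rangle\ge0$. Also $\langle\lambda_k,Hx_k\rangle-\langle w_k,x_k\rangle=-a\langle x_k,Hx_k\rangle\le0$. Therefore
$$\frac d{dt}\frac{\|z\|^2}2\le\|w_k\|\,\|\nabla f(x_k)+w_k\|+\|Hx_k\|^2.$$
Integration gives $Z^2\le\|z_0\|^2+C\Sigma\le C\|z_0\|Z$. This proves (15) for square-summable trajectories.

**Step 4.** Fix $0<\varepsilon\le1$. For $\tau\in[0,1]$, let $S_\tau$ be the one-step map on $\mathbb R^{Nn}\times\operatorname{range}H$ for the cost $\tau f+\frac\varepsilon2\|x\|^2$. These costs have the common smoothness constant $m+1$. Call $\tau$ *good* if all orbits of $S_\tau$ are square-summable. The map $S_0$ is linear with the unique fixed point $0$, so $\tau=0$ is good by Lemma 1.

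Let $\tau$ be good. The cost is at least $\frac\varepsilon2\|x\|^2$, and $\|\lambda_k\|\le C(\|w_k\|+\|Hx_k\|)$. So (15) gives $\sum_j\|S_\tau^jz\|^2\le C_\varepsilon\|z\|^2$. It also gives $\|S_\tau^Kz\|^2\le C\|S_\tau^jz\|^2$ for $j\le K$. Averaging over $j$, we find $K$, independent of the good $\tau$, such that $\|S_\tau^Kz\|\le\|z\|/2$.

Gronwall's inequality gives $\|S^K_{\tau'}z-S^K_\tau z\|\le C_K|\tau'-\tau|\,\|z\|$. Hence every $\tau'$ within $1/(4C_K)$ of a good value is good, and so $\tau=1$ is good.

Thus (15) holds for $f+\frac\varepsilon2\|x\|^2$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ on each finite time interval proves (15) for $f$. ∎

For the second proposition we use the extension theorem of Azagra and Mudarra [17]. Let $(x_t,F_t,g_t)$ be any family in $\mathbb R^n\times\mathbb R\times\mathbb R^n$, and suppose that for some $m>0$
$$F_s-F_t-\langle g_t,x_s-x_t\rangle\ge\frac{\|g_s-g_t\|^2}{2m}\quad\text{for all }s,t.\tag{16}$$
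Then some smooth convex function on $\mathbb R^n$ has value $F_t$ and gradient $g_t$ at every $x_t$.

**Proposition 2.** *Let $x$ be a $P$-periodic polygonal path whose breakpoints $t_r$ include the integers and number at least three per period. Let $(w_k)$ be $P$-periodic. Suppose that $g=-\dot x-w_{\lfloor t\rfloor}$ is not constant on $(0,1)$ and satisfies (12). Then, for every $P$-periodic $(\tilde w_k)$ sufficiently close to $(w_k)$, there is a smooth strongly convex $\phi$ such that, for every $k$, the flow $\dot y=-\nabla\phi(y)-\tilde w_k$ takes $x(k)$ to $x(k+1)$ in unit time.*

*Proof.* On $(t_r,t_{r+1})$ write $g=g_r$, $\dot x=v_r$ and $D(s,t)=D_r(s)$. Let $G_k$ be the mean of $g$ on $[k,k+1]$.

**Step 1: a continuous gradient.** Take $\varepsilon\ge0$ small and $\vartheta$ near $1$. For each piece $r$ contained in $[k,k+1]$, put
$$\tilde g_r=G_k+\vartheta(g_r-G_k)+d_k,$$
where $(d_k)$ is a $P$-periodic correction. On the *ramp* $[t_r,t_r+\varepsilon]$, let $\tilde g(t)$ pass linearly from $\tilde g_{r-1}$ to $\tilde g_r$. On the *plateau* $[t_r+\varepsilon,t_{r+1}]$, let $\tilde g=\tilde g_r$. On each $[k,k+1]$ solve
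$$\dot{\tilde x}=-\tilde g-\varepsilon\tilde x-\tilde w_k,\qquad\tilde x(k)=x(k).\tag{17}$$

The requirement that each solution end at $x(k+1)$ is a linear system for $(d_k)$, with coefficients continuous in $(\varepsilon,\vartheta,\tilde w)$. At $\varepsilon=0$ it reads $d_k=w_k-\tilde w_k$. For small $\varepsilon$ it thus has a unique solution, which depends continuously on the parameters. With this solution, $\tilde x$ is continuous and periodic.

The integral $I=\int_0^P\langle\tilde g,\dot{\tilde x}\rangle\,dt$ is also continuous in the parameters. At $\varepsilon=0$ and $\tilde w=w$, the equality in (12) gives
$$I=(1-\vartheta^2)\int_0^P\|g-G_{\lfloor t\rfloor}\|^2dt,$$
which changes sign at $\vartheta=1$. Hence we can choose $\vartheta$ so that $I=0$, with $\vartheta\to1$ as $(\varepsilon,\tilde w)\to(0,w)$. In this limit $\tilde g_r\to g_r$, $\tilde x\to x$ uniformly, and $\dot{\tilde x}$ stays bounded.

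From now on $\varepsilon>0$. The function $\tilde F(t)=\int_0^t\langle\tilde g,\dot{\tilde x}\rangle$ is periodic. Integration by parts gives
$$\tilde D(s,t):=\tilde F(s)-\tilde F(t)-\langle\tilde g(t),\tilde x(s)-\tilde x(t)\rangle=\int_t^s\langle\dot{\tilde g}(\sigma),\tilde x(s)-\tilde x(\sigma)\rangle\,d\sigma.\tag{18}$$
We verify (16) for $(\tilde x,\tilde F,\tilde g)$.

**Step 2: nearby times.** Put $n_r=g_r-g_{r-1}$ and $\tilde n_r=\tilde g_r-\tilde g_{r-1}$. The inequalities $D_{r-1}(t_{r+1})>0$ and $D_r(t_{r-1})>0$ say that $\langle n_r,v_r\rangle>0$ and $\langle n_r,v_{r-1}\rangle>0$. On ramp $r$ we have $\dot{\tilde x}=v_r+\theta n_r+o(1)$ with $\theta\in[0,1]$. So $\langle\tilde n_r,\dot{\tilde x}\rangle$ has a fixed positive lower bound on $[t_{r-1}+\varepsilon,t_{r+1}]$.

Since $\dot{\tilde x}$ is bounded, there are fixed $c,\varrho>0$, with $\varrho$ shorter than every piece, such that for $(\varepsilon,\tilde w)$ near $(0,w)$,
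$$\frac{\langle\tilde n_r,\tilde x(s)-\tilde x(\sigma)\rangle}{s-\sigma}\ge c\quad\text{for }\sigma\text{ in ramp }r\text{ and }s\in[t_{r-1}-\varrho,\,t_{r+1}+\varrho],\ s\ne\sigma.\tag{19}$$

Let $\mathcal I(t)=[t_{r-1}-\varrho,t_{r+1}+\varrho]$ if $t$ is in ramp $r$, and $\mathcal I(t)=[t_r-\varrho,t_{r+1}+\varrho]$ if $t$ is interior to plateau $r$. For $s\in\mathcal I(t)$, inequality (19) applies to every ramp met between $t$ and $s$. Let $\ell$ be the total length of the ramp portions between these two times. Then (18) gives $\tilde D(s,t)\ge c\ell^2/(2\varepsilon)$, while $\|\tilde g(s)-\tilde g(t)\|\le C\ell/\varepsilon$. So (16) holds for these pairs, with $m$ of order $1/\varepsilon$.

**Step 3: distant times.** Suppose that $s\notin\mathcal I(t)$ modulo $P$. By (12), the periodic piecewise affine function $D_r$ is positive outside $[t_r,t_{r+1}]$ modulo $P$.

If $t$ is in plateau $r$, then $\tilde D(s,t)=D_r(s)+o(1)$ uniformly. If $t$ is in ramp $r$, then $\tilde D(s,t)$ is a convex combination of $D_{r-1}(s)$ and $D_r(s)$, up to a uniform $o(1)$. In both cases $\tilde D(s,t)$ has a fixed positive lower bound. Since $\tilde g$ is bounded, (16) holds for large $m$.

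The extension theorem now gives a smooth convex $\phi_0$ with $\nabla\phi_0(\tilde x(t))=\tilde g(t)$. By (17), the function $\phi=\phi_0+\frac\varepsilon2\|\cdot\|^2$ has the required flow. ∎
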